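# Alternating Minimization for Mixed Linear Regression Is Linear, or Barely Super-Linear, Under Worst-Case Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Alternating Minimization (AM) for a noiseless mixture of two linear regressions with Gaussian covariates. Ghosh and Ramchandran showed that AM converges with exponent $3/2$, which gives accuracy $\epsilon$ in $\mathcal O(\log\log(1/\epsilon))$ rounds. We determine how much of this speed survives when the guarantee must hold for all values of the latent labels. Each round uses $n$ samples, a large constant multiple of the dimension $d$. With sample splitting, the worst-case rate is *linear*, with contraction factor $\Theta(d/n)$. Without sample splitting, the worst-case error after $t$ rounds is $(\Theta(1)/t)^{t/2}$, as for a quasi-Newton method, and exact recovery takes $(3+o(1))\log n/\log\log n$ rounds. If only a fraction $f$ of otherwise random labels may be changed, exact recovery takes $\Theta(\log n/\log(f^{-1}\log n))$ rounds, up to an additive $\mathcal O(\log\log n)$. In these lower bounds the regressors and the starting point are fixed in advance, and only the labels are chosen after the covariates.

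## 1 INTRODUCTION

Consider observations of the form

$$y_i=\langle x_i,\theta_1^*\rangle z_i+\langle x_i,\theta_2^*\rangle(1-z_i),\tag{1}$$

with covariates $x_i\in\mathbb R^d$, unknown regressors $\theta_1^*,\theta_2^*$ and unknown labels $z_i\in\{0,1\}$. The task is to recover the regressors from the pairs $(x_i,y_i)$. AM assigns each sample to the regressor that currently fits it better, refits both by least squares, and repeats.

Neither the model nor the algorithm refers to a distribution for the labels. Existing analyses nevertheless treat the labels as independent of the covariates. We ask how fast AM is when this assumption is removed.

Yi et al (2014) [1] proved that, with fresh Gaussian samples in every round, AM locally halves the error per round and is exact after $\mathcal O(\log d)$ rounds. Ghosh and Ramchandran (2020) [2] improved the linear rate to a super-linear one with exponent $3/2$, for errors above roughly $n^{-1/2}$. They regard sample splitting as a device for the proof, and observe in experiments that it is not needed. Chandrasekher et al (2023) [3] showed that the exponent $3/2$ is sharp for the related problem of real phase retrieval, again with sample splitting.

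Waldspurger (2018) [4] obtained local linear convergence without splitting for complex phase retrieval. Shen and Sanghavi (2019) [5] gave a super-linear rate for a trimmed least squares algorithm. Ghosh and Mazumdar (2024) [6] analyzed AM with no generative model for the responses. To our knowledge, the rate of AM under labels that depend on the whole design has not been determined.

**Our Contributions:**

- With sample splitting, AM converges linearly for all labels (Theorem 1), and this cannot be improved (Theorem 2). The super-linear rate of [2] therefore needs an assumption on the labels, whereas a linear rate as in [1] does not.
- Without sample splitting, the error is at most $(C/t)^{t/2}$ for all labels (Theorem 3), and this is also tight (Theorem 4). So sample splitting changes the worst-case rate, and reusing the samples is faster.
- We find the trade-off between the number of altered labels and the number of rounds (Corollary 1). Altering a $1/\log n$ fraction raises the round count from $\mathcal O(\log\log n)$ to $\Omega(\log n/\log\log n)$.

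Rates of the form $(C/t)^{t/2}$ are known for conjugate gradients (Winther [7]) and for quasi-Newton methods (Rodomanov and Nesterov [8]). Our upper bound ends with the step used there: bound the sum of the squared contraction factors and apply the arithmetic-geometric mean inequality.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For an index set $S$, $X_S$ consists of the rows of $X$ in $S$, and $g1_S$ is the vector $g$ with its entries outside $S$ set to zero. For vectors and matrices, $\mathcal O(\cdot)$ bounds the norm. Constants $c,C,\dots$ may depend on the ratio $\kappa=n/d$ unless we call them absolute. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$.

## 2 AM FOR THE MIXTURE OF REGRESSIONS

> **Algorithm 1.** Input: a start $(\theta_1^{(0)},\theta_2^{(0)})$, and a batch of $n$ samples for each round. For $t=0,1,\dots$:
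>
> 1. Put each sample $i$ of batch $t$ into the set $J_j$, $j\in\{1,2\}$, for which $|y_i-\langle x_i,\theta_j^{(t)}\rangle|$ is smaller. Ties go to a fixed one of the two sets.
> 2. Set $\theta_j^{(t+1)}=\operatorname{argmin}_\theta\sum_{i\in J_j}(y_i-\langle x_i,\theta\rangle)^2$ for $j=1,2$.

In *split AM* the batches are disjoint and fixed in advance. This is the algorithm analyzed in [1, 2]. In *plain AM* every round uses the same batch, as in the experiments of [2].

## 3 MAIN RESULTS

**Assumption 1.** The covariates are i.i.d. $\mathcal N(0,I_d)$, and $n=\kappa d$ for a fixed integer $\kappa\ge\kappa_0$, where $\kappa_0$ is a large absolute constant.

By scaling, we take $\Delta=\theta_1^*-\theta_2^*$ to be a unit vector. Labels are *admissible* if each class has at least $n/4$ samples in each batch. We write

$$h_j^{(t)}=\theta_j^{(t)}-\theta_j^*,\qquad \mathsf{dist}_t=\max_j\|h_j^{(t)}\|.$$

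Throughout, $r_0\le1/4$ is a small positive constant depending only on $\kappa$. Except in Theorem 2(b), the regressors are fixed before the covariates are drawn.

**Theorem 1.** *There is an absolute constant $C_0\le\kappa_0/2$ such that the following holds w.h.p. for both split and plain AM. For all admissible labels and all starts with $\mathsf{dist}_0\le r_0$,*

$$\mathsf{dist}_{t+1}\le(C_0/\kappa)\,\mathsf{dist}_t\quad\text{for all }t.$$

*Moreover, $\mathsf{dist}_{t+1}=0$ once $\mathsf{dist}_t\le n^{-3/2}/\log^3n$.*

For the lower bounds, set

$$\delta=\max_j\|(I-\Delta\Delta^\top)h_j^{(0)}\|,\qquad \epsilon_n=n^{-3/2}\log^3n.$$

A start is *regular* if it is fixed before the covariates are drawn, $\mathsf{dist}_0\le r_0$, and $\delta\ge n^{-1/2}$.

**Theorem 2.** *Consider split AM.*

*(a) Fix any regular start. W.h.p. there are admissible labels such that*

$$\mathsf{dist}_t\ge c\,\delta^{3/2}(7\kappa)^{-t}\qquad\text{for every }t\text{ with }\delta^{3/2}(7\kappa)^{-t}\ge\epsilon_n .$$

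*(b) W.h.p. there are regressors, a start with $\mathsf{dist}_0=r_0$, and admissible labels such that $\mathsf{dist}_t\ge c(7\kappa)^{-t}$ for all $t\le d/2$.*

In part (a) the linear phase lasts until the error is within logarithmic factors of the level at which Theorem 1 forces exact recovery. In part (b) it lasts down to exponentially small errors.

For comparison, start at distance $1/(4\log n)$, orthogonally to $\Delta$. The recursion of [2, Theorem 1] brings the error below $n^{-1/3}$ in $\mathcal O(\log\log n)$ rounds, while our labels force $\Omega(\log n)$ rounds. This does not contradict [2] for independent labels.

The slowdown comes from two facts:

1. An error vector that is aligned with a few samples can misassign them even when their margins $|\langle x_i,\Delta\rangle|$ far exceed its norm.
2. The labels of the *correctly assigned* samples determine the Gram matrices in Step 2. Through these matrices they can turn the error towards any chosen samples.

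### 3.1 Reusing the Samples: A Quasi-Newton Rate

In split AM, each round supplies $n$ new labels with which to turn the error. In plain AM, the same $n$ labels must serve all rounds, and this limits their effect.

**Theorem 3.** *Consider plain AM. Each of the following holds w.h.p., simultaneously for all starts with $\mathsf{dist}_0\le r_0$.*

*(a) For all admissible labels and all $t\ge1$, we have $\mathsf{dist}_t\le(C/t)^{t/2}\,\mathsf{dist}_0$.*

*(b) Let $z^\circ$ be independent of the covariates, and let $f\in[1/n,1]$. For all admissible labels that differ from $z^\circ$ in at most $fn$ places, recovery is exact after at most*

$$C\log\log n+\frac{C\log n}{\log(f^{-1}\log n)}\quad\text{rounds.}$$

**Theorem 4.** *There are $c_1,c_2>0$ with the following property. Let $z^\circ$ consist of i.i.d. fair bits independent of the covariates. Let $f\in(0,1]$, let $T\ge2$ be even, and put $\rho=c_1f/\sqrt T$. Fix any regular start with*

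$$\delta\log(1/\delta)\le c_2f^2/T\qquad\text{and}\qquad\delta^{3/2}\rho^T\ge\epsilon_n .$$

*Then w.h.p. there are admissible labels, differing from $z^\circ$ in at most $fn$ places, for which plain AM satisfies*

$$\mathsf{dist}_t\ge c\,\delta^{3/2}\rho^t\qquad\text{for all }t\le T.$$

Let $\tau(\epsilon)$ be the largest number of rounds needed to reach $\mathsf{dist}_t\le\epsilon$, over all admissible labels and all starts with $\mathsf{dist}_0\le r_0$.

**Corollary 1.** *Let $0\le\epsilon=o(1)$ and $L=\min\{\log(1/\epsilon),\frac32\log n\}$. W.h.p.,*

$$\frac{(1-o(1))L}{\log(7\kappa)}\le\tau_{\rm split}(\epsilon)\le\frac{(1+o(1))L}{\log(\kappa/C_0)},\qquad \tau_{\rm plain}(\epsilon)=(2+o(1))\frac{L}{\log L}.$$

*If the labels may differ from i.i.d. fair bits in at most $fn\ge1$ places, then w.h.p.*

$$\tau_{\rm plain}(0)=\Theta\Big(\frac{\log n}{\log(f^{-1}\log n)}\Big)+\mathcal O(\log\log n).$$

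## 4 INITIALIZATION

Our results are local. The upper bounds are uniform over a ball of constant radius, so the start may be computed from the same data. We do not claim that the spectral method of [1] reaches this ball for worst-case labels.

Theorems 2(a) and 4 do not use a specially chosen start. They apply, for example, to a start computed from a separate sample, provided its error meets the stated conditions. For $f=1$, any $\delta\le c/\log n$ meets the first condition of Theorem 4 for all $T\le3\log n/\log\log n$. Up to a constant, this is the initialization radius of [2, Theorem 1].

## 5 Proofs of Theorems 1 and 2

Let $X\in\mathbb R^{n\times d}$ be the covariate matrix of the batch used in round $t$, and let $J_1^*,J_2^*$ be its true classes. Put

$$g=X\Delta,\qquad a=Xh_1^{(t)},\qquad b=Xh_2^{(t)}.$$

Apart from ties, sample $i$ is misassigned exactly when

$$|g_i-b_i|<|a_i|\quad(i\in J_1^*),\qquad |g_i+a_i|<|b_i|\quad(i\in J_2^*).\tag{2}$$

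Let $M_t$ be the set of misassigned samples, and let $R_t=\|g_{M_t}\|$. Whatever the labels of the batch, $M_t$ is contained in the *ambiguous set*

$$A_t=\{i:|g_i|\le|a_i|+|b_i|\}.$$

As in [1, 2], the normal equations give

$$h_1^{(t+1)}=-(X_{J_1}^\top X_{J_1})^{-1}X^\top(g1_{M_t\cap J_2^*}),\qquad h_2^{(t+1)}=(X_{J_2}^\top X_{J_2})^{-1}X^\top(g1_{M_t\cap J_1^*}).\tag{3}$$

Define $\psi(k)=\sqrt{(k/n)\log(en/k)}$. It increases on $[0,n]$, is at most $1$, and satisfies $n\psi(k)^2\ge\max\{k,\log n\}$ for $k\ge1$. Lemmas 1–4 are proved in the supplementary material.

**Lemma 1.** *With probability $1-\mathcal O(n^{-2})$, the following hold with absolute constants.*

*(a) $\|X\|\le2\sqrt n$, and $X_J^\top X_J\succeq c_*nI$ whenever $|J|\ge n/8$.*

*(b) $\|X_SX_S^\top-dI\|\le Cn\psi(|S|)$ for all $S$. The same holds for all sets of at most $n$ rows taken from two given batches.*

*(c) $|\{i:|g_i|\le s\}|\le C(ns+\log n)$ for all $s>0$.*

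*(d) For a fixed matrix $Q$ with $m$ orthonormal columns, $\|X_SQ\|\le C\sqrt n\,\psi(k)$ whenever $\max\{m,|S|\}\le k\le n$.*

### 5.1 Proof of Theorem 1

At most $\|g_S\|^2/s^2$ indices of $S$ have $|g_i|>s$. Taking $s^3=\|g_S\|^2/n$ in Lemma 1(c) gives

$$|S|\le C\big(n^{2/3}\|g_S\|^{2/3}+\log n\big)\quad\text{for every }S.\tag{4}$$

Let $\eta<1$ be a small absolute constant, fixed in Section 5.2. By Lemma 1(b), there is $\sigma=\sigma(\kappa)\in(0,1/100]$ such that

$$\|X_SX_S^\top-dI\|\le\eta d\quad\text{whenever }|S|\le2\sigma n.\tag{5}$$

We have $\|g_{A_t}\|\le4\sqrt n\,\mathsf{dist}_t$. So by (4), we can choose $r_0$ such that $\mathsf{dist}_t\le r_0$ implies $|A_t|\le\sigma n$. In that case $|J_1|,|J_2|\ge n/8$, and (2), (3) and (5) give

$$R_t\le3\sqrt d\,\mathsf{dist}_t,\qquad \mathsf{dist}_{t+1}\le\frac{2\sqrt d}{c_*n}R_t.\tag{6}$$

Hence both $\mathsf{dist}_t$ and $R_t$ contract by the factor $C_0/\kappa\le1/2$, where $C_0=6/c_*$.

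W.h.p., each of the first $\lceil3\log n\rceil$ batches satisfies Lemma 1 and has $\min_i|g_i|\ge1/(n\log^2n)$. Within these rounds $\mathsf{dist}_t$ falls below $n^{-3/2}/\log^3n$. At that point (6) forces $M_t=\emptyset$, so $\mathsf{dist}_{t+1}=0$. Almost surely the iterates then stay exact. ∎

### 5.2 Proof of Theorem 2

By symmetry, assume that $j=1$ attains the maximum defining $\delta$. Let $D_1,D_2\subseteq A_0$ be the sets of all $i$ that satisfy, respectively, the first and the second inequality of (2) at $t=0$. Ties at $t=0$ have probability zero.

**Lemma 2.** *Fix a regular start.*

*(a) W.h.p., $|A_0|\le Cn\delta$ and $\|g_{D_1}\|=(2+o(1))s_0$, for a deterministic $s_0\asymp\delta^{3/2}\sqrt n$. The constants are absolute.*

*(b) Let $\rho\le1/100$ and $s_t=s_0\rho^t$, and suppose $\delta^{3/2}\rho^T\ge\epsilon_n$. Then $T\le\log n$. With probability $1-\mathcal O(n^{-2})$ there are disjoint "blocks" $B_1,\dots,B_T\subseteq[n]\setminus D_2$, determined by the initial vectors $(g,a,b)$, with*

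$$s_t\le\|g_{B_t}\|\le3s_t,\qquad|B_t|\le1+s_t^2.$$

**Lemma 3.** *Let $\mu=2/\pi$, and let $\kappa_0$ be large in terms of $\eta$. With probability $1-\mathcal O(n^{-2})$, for all orthonormal $e,e'$, the set $J=\{i:\langle x_i,e\rangle\langle x_i,e'\rangle>0\}$ satisfies*

$$\big||J|-\tfrac n2\big|\le\tfrac n{10},\qquad\big\|\tfrac2nX_J^\top X_J-\Sigma\big\|\le\eta,\qquad\text{where }\Sigma=I+\mu(ee'^\top+e'e^\top).$$

**Part (a).** Take $\rho=1/(7\kappa)$, and let $T$ be the largest $t$ allowed in the statement. For $1\le t\le T$, use Lemma 2(b) to pick the block $B_t$ inside batch $t$. For small $r_0$ we have $|B_t|\le\sigma n$. We label the batches in order, maintaining the following property.

> $(\mathrm P_t)$ There is a class $j$ such that $R_t\ge s_t/2$ if all of $A_t$ is put in class $j$.

This is well defined, since $A_t$ depends only on the labels of earlier batches. By Lemma 2(a), $(\mathrm P_0)$ holds with $j=1$.

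Assume $(\mathrm P_t)$ for some $t<T$, say with $j=1$. The other case is symmetric. Put $A_t$ in class 1, which determines $M=M_t$. Let $X',g'$ refer to batch $t+1$, write $B=B_{t+1}$, and set

$$u=\frac{g'_B}{\|g'_B\|},\qquad v=\frac{X_M^\top g_M}{\sqrt d\,R_t},\qquad v'=\frac{X_B'^\top u}{\sqrt d}.$$

In this step, $\mathcal O(\cdot)$ hides only absolute constants. Apply (5) to the rows of $M$ and $B$ together. It shows that $v,v'$ are within $\mathcal O(\eta)$ of an orthonormal pair $e,e'$, and that

$$X'_Be=\mathcal O(\eta\sqrt d),\qquad X'_Be'=\sqrt d\,(u+\mathcal O(\eta)).$$

Let $J$ be the set of Lemma 3 for this pair. Put $J\setminus A_t$ in class 2 and all remaining samples in class 1. These labels are admissible.

The set $J_2=(J\setminus A_t)\cup M$ differs from $J$ only inside $A_t$, and $\|X_{A_t}\|^2\le2d$. So for $\kappa_0\ge1/\eta$ we have $\frac2nX_{J_2}^\top X_{J_2}=\Sigma+\mathcal O(\eta)$. Since $\Sigma^{-1}e=(e-\mu e')/(1-\mu^2)$, equation (3) gives $h_1^{(t+1)}=0$ and

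$$X'_Bh_2^{(t+1)}=-\lambda(u+\zeta),\qquad\lambda=\frac{2\mu}{1-\mu^2}\cdot\frac{R_t}{\kappa}\ge\frac{s_t}\kappa,\qquad\zeta=\mathcal O(\eta).$$

Fix $\eta$ so that $\|\zeta\|\le1/4$.

We have $\lambda>6s_{t+1}\ge2\|g'_B\|$. Therefore every $i\in B$ with $|\zeta_i|\le|u_i|/2$ satisfies $|\langle x'_i,h_2^{(t+1)}\rangle|>|g'_i|$. Such a sample lies in $A_{t+1}$, and is misassigned if it is put in class 2. On the other indices of $B$, the vector $u$ has norm at most $2\|\zeta\|\le1/2$. This proves $(\mathrm P_{t+1})$ with $j=2$.

In batch $T$, label $A_T$ according to $(\mathrm P_T)$ and divide the other samples evenly. By (6), for all $t\le T$,

$$\mathsf{dist}_t\ge\frac{s_t}{6\sqrt d}\ge c\,\delta^{3/2}\rho^t.$$

**Part (b).** We will take $h_2^{(0)}=0$, and $h_1^{(0)}\perp\Delta$ of norm $r_0$. By rotation invariance, $s_0$ then does not depend on $\Delta$.

For each $t\le d/2$ with $s_t\le1$, let $x^{(t)}$ be the first covariate of batch $t$. These vectors form a Gaussian matrix with at most $d/2$ rows, whose least singular value is at least $\sqrt d/4$ w.h.p. So the equations $\langle x^{(t)},\Delta\rangle=s_t$ have a solution of norm at most $8/\sqrt d$. Adding a null vector gives a unit solution $\Delta$. Set $\theta_1^*=\Delta$ and $\theta_2^*=0$, choosing $\Delta$ and the start as functions of the vectors $x^{(t)}$ only.

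All other covariates are independent of $\Delta$ and the start. Thus Lemma 2 applies to the batches with $s_t>1$. In the other batches, the count in Lemma 1(c) increases by at most one, and we take $B_t$ to be the first sample alone. Lemma 1(a, b) and Lemma 3 do not involve $\Delta$. A union bound covers all the batches, and the induction of part (a) runs up to $t=\lfloor d/2\rfloor$. ∎

## 6 Proof of Theorem 3

The next lemma describes an inverse Gram matrix in which all but $m$ columns are Gaussian. We use $m=0$ here and $m>0$ in Section 7.

**Lemma 4.** *Let $n/4\le N\le n$, $N'=N-d+1$, $0\le m<d$ and $\max\{m,1\}\le k\le n$. Let $F=[Z\ \ Y]$ and $G=F^\top F$, where $Z\in\mathbb R^{N\times m}$ is fixed and $Y\in\mathbb R^{N\times(d-m)}$ is standard Gaussian. Suppose that $\Sigma=\operatorname{diag}(Z^\top Z/N,I)$ satisfies $\frac12I\preceq\Sigma\preceq2I$. Let $W$ be a fixed matrix with $d$ columns, at most $n$ rows, and $\|W\|\le2\sqrt n$. Then with probability $1-\mathcal O(n^{-2})$, for all $|S|,|S'|\le k$,*

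$$\|W_S(G^{-1}-\Sigma^{-1}/N')W_S^\top\|\le C\psi(k),\tag{7}$$

$$\|F_{S'}G^{-1}W_S^\top\|\le C\big(\psi(k)+\|Z_{S'}\|/\sqrt n\big).\tag{8}$$

For $|J|\ge n/4$, define

$$K^J=X(X_J^\top X_J)^{-1}X^\top,\qquad\beta_J=\frac d{|J|-d+1}\le\frac14.$$

For a fixed $J$, the matrix $K^J$ acts almost as a scalar between small sets of samples. The key point is that choosing $J$ after seeing $X$ adds only a perturbation of bounded *Frobenius* norm.

**Lemma 5.** *Let $H\ge n^{-1/3}$, and fix a family of at most $2e^{Hn}$ sets $J$ with $|J|\ge n/4$. W.h.p., for each $J$ in the family there is a matrix $E^J$ with $\|E^J\|_F^2\le CH$ such that*

$$\big\|\big((K^J-\beta_JI-E^J)r\big)_S\big\|\le C\psi(|S|)\|r\|\tag{9}$$

*for all $S$ and all $r$ supported on $S\setminus J$.*

*Proof.* Fix $J$. Let $\mathcal G_J$ be the set of $n\times d$ matrices that satisfy Lemma 1(a), and satisfy (9) with $E^J=0$. Apply Lemma 4 for every $k$, with $m=0$, $F=X_J$ and $W=X_{J^c}$. The coordinates in $S\setminus J$ are controlled by (7) and Lemma 1(b), and those in $S\cap J$ by (8). Hence $\mathbb P(X\in\mathcal G_J)\ge1/2$.

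By Gaussian isoperimetry [9], a standard Gaussian vector is farther than $s$ from a set of measure at least $1/2$ with probability at most $e^{-s^2/2}$. Take $s^2=4Hn$ and a union bound over the family. W.h.p., for every $J$ there is $\bar X\in\mathcal G_J$ with $\|X-\bar X\|_F\le2\sqrt{Hn}$.

Set $E^J=K^J(X)-K^J(\bar X)$, so that (9) holds. Both matrices satisfy Lemma 1(a). Changing the three factors of $K^J$ one at a time, and using $G^{-1}-\bar G^{-1}=G^{-1}(\bar G-G)\bar G^{-1}$, gives $\|E^J\|_F\le C\|X-\bar X\|_F/\sqrt n$. ∎

At most $(e/f)^{fn}\le e^{2\sqrt fn}$ labelings lie within distance $fn$ of $z^\circ$. We apply Lemma 5 to the classes of the admissible ones, with

$$H=\max\{2\sqrt f,\ n^{-1/3}\}.$$

For part (a), take $f=1$. The rest of the proof is deterministic. Write $E_j$ and $\beta_j$ for the quantities attached to $J_j^*$.

**One round.** Let $S=M_t\cup M_{t+1}$, $\psi_t=\psi(|S|)$, $r_t=g1_{M_t\cap J_2^*}$ and $r_t'=g1_{M_t\cap J_1^*}$. Let $K$ be the $S\times S$ submatrix of $K^{J_1^*}$. By (5), $\|K\|\le2d/(c_*n)\le1/2$.

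Let $\Lambda$ be diagonal, with entries $+1$ on $M_t\cap J_1^*$, $-1$ on $M_t\cap J_2^*$, and $0$ elsewhere. Then $X_{J_1}^\top X_{J_1}=X_{J_1^*}^\top X_{J_1^*}-X^\top\Lambda X$. Restrict all vectors to $S$. By (3), $a^+=X_Sh_1^{(t+1)}$ satisfies $a^+=K(\Lambda a^+-r_t)$. Since $\Lambda r_t=-r_t$, this can be written as

$$(I-K\Lambda)\Big(a^++\frac{\beta_1}{1+\beta_1}r_t\Big)=-\frac{(K-\beta_1I)r_t}{1+\beta_1}.$$

By (9),

$$\Big\|a^++\frac{\beta_1}{1+\beta_1}r_t\Big\|\le2\|E_1r_t\|+C\psi_tR_t.$$

The same bound holds for $b^+=X_Sh_2^{(t+1)}$, with $\beta_2,E_2,-r_t'$ in place of $\beta_1,E_1,r_t$.

On $M_{t+1}$ we have $|g_i|\le|a_i^+|+|b_i^+|$. The multiples of $r_t$ and $r_t'$ contribute at most $|g_i|/4$ to the right side, because their supports are disjoint. Moving this contribution to the left gives

$$R_{t+1}\le3\|E_1r_t\|+3\|E_2r'_t\|+C\psi_tR_t.\tag{10}$$

**Summing over rounds.** Consider the rounds with $R_t>0$. By Theorem 1 there are at most $C\log n$ of them. Let $\Phi$ be the matrix with columns $r_t/R_t$. For $l\le t$,

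$$0\le\langle r_l,r_t\rangle\le R_t^2\le2^{-(t-l)}R_lR_t.$$

So the rows of $\Phi^\top\Phi$ have absolute sums at most 3, and

$$\sum_t\frac{\|E_1r_t\|^2}{R_t^2}=\|E_1\Phi\|_F^2\le3\|E_1\|_F^2\le CH.$$

The same holds for $E_2$ and $r_t'$.

Let $\omega_t=(R_t/\sqrt n)^{1/3}$. Then $\omega_0\le1$ and $\omega_{t+1}\le2^{-1/3}\omega_t$. Since $x\log(e/x)\le2\sqrt x$ on $[0,1]$, inequality (4) gives $\psi_t^2\le C(\omega_t+\sqrt{\log n/n})$. Hence (10) yields, for every $t_0$,

$$\sum_{t\ge t_0}(R_{t+1}/R_t)^2\le C(H+\omega_{t_0}).$$

By the arithmetic-geometric mean inequality,

$$R_{t_0+t}\le R_{t_0}\Big(\frac{C(H+\omega_{t_0})}{t}\Big)^{t/2}.\tag{11}$$

**Part (a).** Take $t_0=0$. By (6), $\mathsf{dist}_{t+1}\le(C/t)^{t/2}\mathsf{dist}_0$. Enlarging $C$ absorbs the shift of index, and the first round is covered by Theorem 1.

**Part (b).** As long as $\omega_t\ge H$, a single step of (11) gives $\omega_{t+1}\le C\omega_t^{7/6}$. Together with the geometric decay of $\omega_t$, this shows that $\omega_{t_0}\le H$ for some $t_0=\mathcal O(\log\log n)$.

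Put $x=(\log n)/H$ and $t=\lceil C'\log n/\log x\rceil$ for a large constant $C'$. Then $t/(2CH)\ge\sqrt x$, so the factor in (11) is at most $x^{-t/4}\le n^{-2}$. By (6) and Theorem 1, recovery is exact two rounds later. Finally, $\log x\ge c\log(f^{-1}\log n)$ because $f\ge1/n$. ∎

## 7 Proof of Theorem 4

We construct one labeling that passes the error along a chain of blocks $B_0,B_1,\dots,B_T$, which alternate between the two classes.

Let $f_0$ be a small constant and set $c_1=f_0/(60\kappa)$. We choose $f_0$ and then $c_2$ in Step 4. The constants in $C$ and $\mathcal O(\cdot)$ depend on neither. The construction uses auxiliary coins, and it suffices to show that it succeeds w.h.p. over the data and the coins together.

**Step 1: the chain.** As before, assume that $j=1$ attains $\delta$. Take $B_1,\dots,B_T$ from Lemma 2, and set

$$B_0=D_1\setminus\bigcup_{t\ge1}B_t,\qquad P=A_0\cup\bigcup_{t\ge1}B_t.$$

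Then $w_t:=\|g_{B_t}\|$ lies in $[s_t,3s_t]$ for all $0\le t\le T$. Put the odd-numbered blocks in class 2 and the rest of $P$ in class 1. We call the samples outside $P$ the *bulk*.

For any admissible labeling of the bulk, $M_0$ is $D_1$ with the odd blocks removed. So $R_t\le R_0\le3s_0$ for all $t$. By (4) and Lemma 2, there is $k=\lceil Cn\delta\rceil$ with $|P\cup M_t|\le k$ for all $t$. Put $\nu=\psi(k)$. Then

$$n^{-1/4}\le\nu\le C\sqrt{\delta\log(1/\delta)}\le C\sqrt{c_2}\,f/\sqrt T.\tag{12}$$

Let $U$ be the matrix with orthonormal columns $u_t=g1_{B_t}/w_t$, $0\le t\le T$. Let $\mathcal V=\operatorname{span}(\Delta,h_1^{(0)},h_2^{(0)})$, and let $\tilde X$ be $X$ with its rows projected onto $\mathcal V^\perp$. Define

$$V=\tilde X^\top U/\sqrt d,\qquad Q=V(V^\top V)^{-1/2}.$$

By Lemma 1(b, d), $\tilde X_S\tilde X_S^\top=dI+\mathcal O(\nu n)$ whenever $|S|\le k$. Hence $V^\top V=I+\mathcal O(\nu)$, the columns of $Q$ are orthonormal vectors in $\mathcal V^\perp$, and

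$$X_SQ=\sqrt d\,(U_S+\mathcal O(\nu))\qquad\text{whenever }|S\cup P|\le k.\tag{13}$$

**Step 2: labeling the bulk.** Condition on the projections of all covariates onto $\mathcal V$, which determine $P$, and on the covariates in $P$, which then determine $Q$. The bulk covariates remain independent standard Gaussians on $\mathcal V^\perp$.

For a bulk covariate $x$, write $\xi=Q^\top x=(\xi_0,\dots,\xi_T)$ and

$$\phi_0=\xi_0\xi_1+\xi_2\xi_3+\dots+\xi_{T-2}\xi_{T-1},\qquad\phi_1=\xi_1\xi_2+\xi_3\xi_4+\dots+\xi_{T-1}\xi_T.$$

Label the bulk samples independently as follows. With probability $1-f_0f$, keep the label from $z^\circ$. Otherwise pick $\phi_0$ or $\phi_1$ by a fair coin, and use class 1 exactly when the chosen form is positive. Since $n^{-1/2}\le\delta\le c_2f^2$, w.h.p. at most $k+2f_0fn\le fn$ labels differ from $z^\circ$ in total.

Let $\varsigma=+1$ for class 1 and $\varsigma=-1$ for class 2. Let $\Pi$ be the adjacency matrix of the path on $0,\dots,T$, so that $\|\Pi\|\le2$. We claim that

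$$\mathbb E\varsigma=0,\qquad\mathbb E[\varsigma\xi]=0,\qquad\mathbb E[\varsigma\xi\xi^\top]=\gamma\Pi,\qquad\text{where }\gamma=\frac{f_0f\,\mathbb E|\phi_0|}T.\tag{14}$$

To see this, fix one of the two forms, $\phi$.

- Negating the odd coordinates negates $\phi$. This gives $\mathbb E\varsigma=0$ and the zero diagonal.
- Negating both coordinates of one product in $\phi$, or the coordinate that $\phi$ omits, preserves $\phi$. This gives $\mathbb E[\varsigma\xi]=0$, and $\mathbb E[\xi_l\xi_t\operatorname{sign}\phi]=0$ unless $\xi_l\xi_t$ occurs in $\phi$.
- The $T/2$ products in $\phi$ contribute equally to $\mathbb E[\phi\operatorname{sign}\phi]=\mathbb E|\phi_0|$.

This proves (14).

The form $\phi_0$ is distributed as a standard Gaussian times an independent $\chi_{T/2}$ variable. So $\frac2\pi\sqrt{T/2}\le\mathbb E|\phi_0|\le\sqrt{T/2}$, and therefore

$$24\kappa\rho\le\gamma\le60\kappa\rho\le f_0.\tag{15}$$

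**Step 3: the Gram matrices.** Fix a class. Let $F$ be the matrix of its $N$ bulk covariates, let $G=F^\top F$, and let $Z$ hold their coordinates in $\mathcal V\oplus\operatorname{range}(Q)$. This space has dimension $m\le T+4$.

W.h.p. the projections of the covariates onto $\mathcal V$ have fourth powers of norms summing to at most $Cn$. Then $N$ and each entry of $Z^\top Z$ have conditional variance at most $Cn$. By Chebyshev's inequality and $T\le\log n$, w.h.p. all of them are within $n^{2/3}$ of their conditional means.

The Gram matrix of the whole bulk on $\mathcal V$ is $nI+\mathcal O(n^{2/3}+n\nu^2)$, where Lemma 1(d) accounts for the removal of $P$. Also $mn^{-1/3}=o(\nu)$. Hence (14) gives $N=n(1/2+\mathcal O(\nu))$, so the labels are admissible. It also shows that the matrix $\Sigma$ of Lemma 4 is, in the original coordinates,

$$\Sigma=I\pm\gamma Q\Pi Q^\top+\mathcal O(\nu),$$

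with the sign given by the class.

Next, $\|Z_{S'}\|\le C\nu\sqrt n$ for all $|S'|\le k$. This follows from Lemma 1(d), applied unconditionally to $\mathcal V$ and conditionally to $Q$.

Now condition on everything except the remaining $d-m$ coordinates of $F$, which are still standard Gaussian. Apply Lemma 4, with $W$ consisting of all rows of $X$ outside $F$. Put $\beta=d/(N-d+1)\in[1/\kappa,1/4]$. Combining (7) and (8) with Lemma 1(b) and (13), we get

$$X_SG^{-1}X_S^\top=\beta\big(I\mp\gamma U_S\Pi U_S^\top\big)+\mathcal O(\gamma^2+\nu),\qquad F_{S'}G^{-1}X_S^\top=\mathcal O(\nu).\tag{16}$$

W.h.p. this holds for both classes, for all sets $S$ of rows outside $F$ with $|S\cup P|\le k$, and for all $|S'|\le k$.

**Step 4: following the iterates.** We prove the following by induction on $t\le T$:

$$M_t\text{ lies in the class of }B_t,\qquad\|g1_{M_t}-w_tu_t\|\le w_t/4.\tag{17}$$

For $t=0$, the set $M_0$ consists of $B_0$ and parts of $B_2,B_4,\dots$. The latter contribute norm at most $6\rho^2s_0$, so (17) holds.

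Assume (17) for some $t<T$. Put $r=g1_{M_t}$, and let $j$ be the class of $B_{t+1}$. By (3), the regressor of the other class becomes exact. A sample of that other class can then be misassigned only through a tie, that is, only if

$$\big\langle x_i,\ \Delta-(X_{J_j}^\top X_{J_j})^{-1}X_{M_t}^\top X_{M_t}\Delta\big\rangle=0.$$

For each of the finitely many choices of $(i,J_j,M_t)$, the left side is a rational function of $X$. It is not identically zero, as one sees by scaling the rows in $M_t$ towards zero. So almost surely no such tie occurs, and $M_{t+1}\subseteq J_j^*$.

Let $G$ be the bulk Gram matrix of class $j$, and put $S=M_t\cup(P\cap J_j^*)$ and $K=X_SG^{-1}X_S^\top$. The set $J_j$ consists of $S$ and the bulk of class $j$. So, up to sign, $h_j^{(t+1)}$ equals

$$h=(G+X_S^\top X_S)^{-1}X_S^\top r_S=G^{-1}X_S^\top(I+K)^{-1}r_S.$$

In particular, $X_Sh=r_S-(I+K)^{-1}r_S$. By (16),

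$$(I+K)^{-1}=\frac{I}{1+\beta}\pm\gamma'U_S\Pi U_S^\top+\mathcal O(\gamma^2+\nu),\qquad\gamma'=\frac{\beta\gamma}{(1+\beta)^2}\in\Big[\frac\gamma{2\kappa},\gamma\Big].$$

On $P\cap J_j^*$, the vector $r$ vanishes. On $M_{t+1}\setminus P$, the rows of $U$ vanish, and the second bound in (16) applies with $\|(I+K)^{-1}\|\le1$. Therefore, on the index set $(P\cap J_j^*)\cup M_{t+1}$,

$$Xh=\mp\gamma'U\alpha+\zeta,\qquad\alpha=\Pi U^\top r,\qquad\|\zeta\|\le C(\gamma^2+\nu)s_t.\tag{18}$$

By (17), $\alpha_{t+1}\ge w_t/2$, and $|\alpha_l|\le2w_t$ for all $l$. At an index $i\in B_l$, the main term of (18) has magnitude $\gamma'|\alpha_l||g_i|/w_l$. By (15), this magnitude is

- at least $\gamma|g_i|/(12\kappa\rho)\ge2|g_i|$ if $l=t+1$;
- at most $6\gamma\rho|g_i|\le|g_i|/2$ if $l<t$.

Outside the blocks, the main term is zero.

By (2), a sample of class $j$ has $|\langle x_i,h\rangle|\ge|g_i|$ if it is misassigned, and $|\langle x_i,h\rangle|\le|g_i|$ if it is not. So $|\zeta_i|\ge|g_i|/2$ for every $i$ in the symmetric difference of $M_{t+1}$ and $B_{t+1}$, except possibly for $i$ in $B_{t+3},B_{t+5},\dots$. It follows that

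$$\|g1_{M_{t+1}}-w_{t+1}u_{t+1}\|\le C(\gamma^2+\nu)s_t+6\rho^2s_{t+1}.$$

By (15), $\gamma^2\le60\kappa f_0\rho$. By (12), $\nu\le C\sqrt{c_2}\,\rho/f_0$. Choosing $f_0$ small and then $c_2$ small makes the right side at most $s_{t+1}/4\le w_{t+1}/4$. This completes the induction.

Finally, (17) gives $R_t\ge3s_t/4$, and (6) gives $\mathsf{dist}_t\ge c\,\delta^{3/2}\rho^t$. ∎

## 8 CONCLUSION

The doubly logarithmic round count of AM relies on the labels being unrelated to the covariates. For worst-case labels, split AM is linear, and plain AM improves on linear convergence by exactly a factor of order $\log\log(1/\epsilon)$ in the number of rounds, down to the level of exact recovery.

Several cases remain open. Our constant $\kappa_0$ is large, and we have not tried to reduce it. The labels in Theorem 2 use the covariates of the next batch, so that theorem does not cover a split drawn at random after the labels are fixed. We also do not know the exact rate of plain AM when the regressors, as well as the labels, depend on the covariates.

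## SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 1

The singular values of a $p\times q$ standard Gaussian matrix with $p\le q$ lie within $\sqrt p+s$ of $\sqrt q$, except with probability $2e^{-s^2/2}$ [10, Corollary 5.35]. This gives $\|X\|\le2\sqrt n$. For a fixed $S$ of size $k$, it also gives

$$\|X_SX_S^\top-dI\|\le2\sqrt d(\sqrt k+s)+(\sqrt k+s)^2,\qquad\|X_SQ\|\le\sqrt k+\sqrt m+s.$$

Take $s=4\sqrt n\,\psi(k)$. A union bound over $k$ and over the at most $\binom{2n}k\le e^{2n\psi(k)^2}$ sets proves (b) and (d).

For the rest of (a), let $|J|=N=\lceil n/8\rceil$ and $N'=N-d+1\ge n/16$. By [11, Proposition 10.4], for $s\ge1$,

$$\mathbb P\Big(\sigma_{\min}(X_J)\le\frac{N'}{es\sqrt N}\Big)\le s^{-N'}.$$

With $s=2^{32}$ this is at most $4^{-n}$, which allows a union bound over $J$. Larger sets have larger Gram matrices.

Part (c) follows from $\mathbb P(|g_i|\le s)\le s$ and the Chernoff bound at the dyadic values of $s$ in $[1/n,1]$. ∎

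### A.2 Proof of Lemma 2

Consider one sample and drop its index. Write $a=a'+p_1g$ and $b=b'+p_2g$, where $|p_1|,|p_2|\le1/4$. The pair $(a',b')$ is centered Gaussian and independent of $g$, with $\operatorname{Var}b'\le\operatorname{Var}a'=\delta^2$. Since $a'-b'$ and $a'+b'$ have nonnegative covariance, $\mathbb P(|a'|\ge|b'|)\ge1/2$.

(a) Membership in $A_0$ implies $|g|\le2(|a'|+|b'|)$. Hence $\mathbb E[g^{2l}1_{A_0}]\le C\delta^{2l+1}$ for $l=0,1,2$.

With probability at least $0.4$, we have both $|b'|\le|a'|$ and $\delta/10\le|a'|\le3\delta$. On this event, every $g$ within $|a'|/3$ of $b'/(1-p_2)$ satisfies

$$|g|\le\tfrac53|a'|,\qquad|g-b|\le\tfrac5{12}|a'|<\tfrac7{12}|a'|\le|a|.$$

So the sample lies in $D_1$ for all $g$ in an interval of length at least $\delta/15$ inside $[-5\delta,5\delta]$. Thus $\mathbb E[g^21_{D_1}]\asymp\delta^3$.

Set $s_0=\frac12(n\,\mathbb E[g^21_{D_1}])^{1/2}$. The variance of $\|g_{D_1}\|^2$ is at most $Cn\delta^5=o(s_0^4)$, because $n\delta\to\infty$. Chebyshev's inequality gives both claims.

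(b) The bound $T\le\log n$ follows from $100^{-T}\ge n^{-3/2}$.

If $|a'|\ge|b'|$ and $a'g>0$, then $|g+a|\ge\frac34|g|+|a'|>|b|$. So, given $g\ne0$, a sample lies outside $D_2$ with probability at least $1/4$.

If $s_t\le1$, the number of samples outside $D_2$ with $|g_i|\in[s_t,3s_t]$ is binomial with mean at least $cns_t\ge c\log^3n$. It exceeds $T$ except with probability $n^{-3}$. Let $B_t$ consist of one such sample that has not been used before.

If $s_t>1$, let $B_t$ consist of $\lceil s_t^2\rceil$ unused samples outside $D_2$ with $|g_i|\in[1,2]$. Except with exponentially small probability there are $cn$ candidates, while at most $T+Cnr_0^3$ samples are used in total. Here $c$ and $C$ are absolute, so there are enough candidates when $r_0$ is small. ∎

### A.3 Proof of Lemma 3

For a fixed pair $e,e'$, the vectors $\sqrt2\,1\{i\in J\}x_i$ are i.i.d. and sub-Gaussian, with second moment $\Sigma$. By Bernstein's inequality and a $1/4$-net of the sphere, both claims hold with half the stated tolerance, except with probability $4\cdot9^de^{-c\eta^2n}$.

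Let $s$ be a small constant. Except with probability $e^{-c\sqrt sn}$, at most $4\sqrt s\,n$ samples have $\min\{|\langle x_i,e\rangle|,|\langle x_i,e'\rangle|\}\le\sqrt s$. For large $\kappa_0$, all these events hold on an $s$-net of the orthonormal pairs, of size at most $(3/s)^{2d}$.

Now move $e$ and $e'$ by at most $s$ from a net point. Since $\|X\|\le2\sqrt n$, at most $8sn$ samples have an inner product that changes by more than $\sqrt s$. So $J$ changes in at most $12\sqrt s\,n$ places. By Lemma 1(b), $X_J^\top X_J$ changes by at most $d+Cn\psi(12\sqrt s\,n)$, and $\Sigma$ changes by at most $4s$. Choose $s$ small in terms of $\eta$, and then $\kappa_0$ large. ∎

### A.4 Proof of Lemma 4

Replacing $F,W$ by $F\Sigma^{-1/2},W\Sigma^{-1/2}$, we may assume $Z^\top Z=NI$ and $\|W\|\le3\sqrt n$. Write $\psi=\psi(k)$. There are at most $e^{n\psi^2}$ sets of size at most $k$. The unit sphere on each has a $1/4$-net of size at most $9^k\le e^{3n\psi^2}$.

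**Bounding (7).** By rotation invariance of $Y$, the law of $G$ depends on $Z$ only through $Z^\top Z$. Let $Z_\circ$ be an independent $N\times m$ standard Gaussian matrix, and set

$$G_\circ=[Z_\circ\ Y]^\top[Z_\circ\ Y],\qquad\Gamma=\operatorname{diag}\big((Z_\circ^\top Z_\circ/N)^{1/2},I\big).$$

Then $G^{-1}$ has the law of $\Gamma G_\circ^{-1}\Gamma$. With probability $1-\mathcal O(n^{-2})$, we have $\|\Gamma-I\|\le C\psi$ and $\|G_\circ^{-1}\|\le C/n$. So $\|G^{-1}\|\le C/n$ with the same probability, and it suffices to prove (7) for $G_\circ$.

For a fixed $v\ne0$, the ratio $\|v\|^2/(v^\top G_\circ^{-1}v)$ has the $\chi^2_{N'}$ distribution [12, Theorem 3.2.12], and $N'\ge n/8$. So for $s\ge1$,

$$\big|v^\top G_\circ^{-1}v-\|v\|^2/N'\big|\le s\psi\,\|G_\circ^{-1}\|\,\|v\|^2,$$

except with probability $2e^{-csn\psi^2}$. Apply this with a large constant $s$ to $v=W_S^\top w$, for all $S$ and all net points $w$.

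**Bounding (8).** For a fixed $v$, the vector $y=FG^{-1}v$ satisfies $\|y\|^2=v^\top G^{-1}v$. Hence $\|y\|\le C$ whenever $v=W_S^\top w$ with $\|w\|=1$. Split $y=y_\parallel+y_\perp$ along the column space of $Z$ and its orthogonal complement. Then

$$\|(y_\parallel)_{S'}\|\le\|Z_{S'}\|\,\|y\|/\sqrt N.$$

Let $O$ be an orthogonal matrix fixing the columns of $Z$. Replacing $Y$ by $OY$ preserves its law, leaves $G$ unchanged, and sends $y$ to $Oy$. So the direction of $y_\perp$ is uniform in a subspace of dimension $N-m\ge n/8$. By concentration on the sphere, for a fixed unit vector $u$,

$$\mathbb P\big(|\langle u,y_\perp\rangle|>s\psi\|y\|\big)\le2e^{-cs^2n\psi^2}.$$

The quantity $\langle u,y_\perp\rangle$ is bilinear in $(u,w)$. A union bound over $S,S'$ and the two nets, with $s$ a large constant, completes the proof. ∎

### A.5 Proof of Corollary 1

The upper bounds follow from Theorems 1 and 3, by running until the error is at most $\max\{\epsilon,n^{-3/2}/\log^3n\}$ and adding one round. The lower bound for split AM is Theorem 2(a) with $\delta=r_0$.

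For plain AM, fix $s\in(0,2)$. Apply Theorem 4 with $f=1$, an even $T=(2-s+o(1))L/\log L$, and $\delta=T^{-2}$. Then

$$\log\frac1{\delta^{3/2}\rho^T}=\Big(\frac12+o(1)\Big)T\log T=\Big(1-\frac s2+o(1)\Big)L.$$

So the hypotheses hold for large $d$, and $\mathsf{dist}_T>\epsilon$. Now let $s$ tend to zero.

For the last claim, suppose first that $f\ge n^{-1/10}$. Take $\delta=(f/\log n)^3$, and let $T$ be the largest even integer not exceeding $\log n/\log(f^{-1}\log n)$. Then $\delta\log(1/\delta)\le f^3/\log^2n\le c_2f^2/T$. Also $\rho\ge f/\log n$, so $\rho^T\ge1/n$ and $\delta^{3/2}\rho^T\ge n^{-1.46}\ge\epsilon_n$. Theorem 4 gives $\mathsf{dist}_T>0$. If $f<n^{-1/10}$, the claimed lower bound is of constant order and holds trivially. ∎
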